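# Sharp lower bounds on redundancy in loops of univariate Gaussian time-series

Claude

*Autonomous unpublished manuscript*

## Abstract

The information that the pasts of two Gaussian time-series hold about the present of one of them can be split into redundant, unique and synergistic parts by Barrett's minimum mutual information decomposition. Here we ask how little redundancy is possible when prediction runs around a loop. We take $n\ge2$ univariate, jointly stationary and jointly Gaussian series, ordered cyclically so that the infinite past of each holds at least $C$ nats about the present of the next. We show that the redundancies of the $n$ links sum to at least $C-\log n$. For any given total redundancy, this determines the largest possible $C$ to within one bit. We then obtain: (i) the exact trade-off for $n=2$; (ii) the exact largest $C$ at zero redundancy, for every $n$; (iii) the limiting trade-off as $n\to\infty$, which involves the dilogarithm. At zero redundancy, the least mean-square prediction error attainable on all links at once is asymptotically $\pi^2/(6n^2)$ of the variance. If synergy must also vanish, it is exactly $\sin^2(\pi/n)$. We also answer a question of Barrett, by showing that a two-variable autoregressive model of order 1 can have arbitrarily large net synergy at infinite lags.

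## 1 Introduction

A partial information decomposition (PID) divides the information that two 'sources' hold about a 'target' into four non-negative parts: one redundant, two unique and one synergistic [1, 2]. Barrett [3] considered jointly Gaussian variables with a univariate target. He proved that if the redundant and unique parts are determined by the two source–target marginals, then redundancy must be the smaller of the two mutual informations. This is the minimum mutual information (MMI) PID. Much of the subsequent theory concerns multivariate targets [4, 5], for which closed forms are now known [6, 7].

Barrett also applied the MMI PID to time-series. The target is then the present of one variable, and the sources are its own past and the past of another variable. These cannot be specified freely, since they all come from one stationary process. In both of his two-variable examples, passing from one lag to the infinite past raised the redundancy to at least the level of the synergy. He asked whether any two-variable multivariate autoregressive (MVAR) model has more synergy than redundancy at infinite lags [3, Section 5.2]. His second example, a feedback loop, has no redundancy at one lag but acquires some at infinite lags.

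We determine how much of this redundancy can be avoided. The closest earlier work is that of Lizier, Atay and Jost [8], who traced information storage in linear Gaussian networks to loop motifs, and that of Faes and colleagues [9, 10], who computed the relevant quantities from MVAR parameters. Those studies evaluate the measures on given models. We are not aware of an earlier lower bound that holds for all stationary Gaussian loops.

Section 3 answers Barrett's question: on a single link, synergy can be arbitrarily large while redundancy is arbitrarily small. Our key result, in Section 4, is that a closed loop of strong links behaves differently. Univariate jointly Gaussian series cannot predict one another accurately around a loop unless some of them also predict themselves. The amount of self-prediction required is far below that in Barrett's example, and it is zero up to a threshold that we compute exactly. Section 5 constructs systems that match the bounds. Section 6 draws out the consequences for transfer entropy, and the Discussion shows that the univariate and Gaussian assumptions are both needed.

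The bounds rest on the mean value inequality for subharmonic functions. Its application to a loop gain goes back to Bode's sensitivity integral [11]. The use of a specially constructed subharmonic function to obtain a sharp constant follows Pichorides [12] and Hollenbeck and Verbitsky [13].

## 2 Notation and preliminaries

Logarithms are natural, $\operatorname{Log}$ is the principal branch, and $\mathrm{Li}_2(x)=\sum_{l\ge1}x^l/l^2$. The infinite past $(X_{t-1},X_{t-2},\dots)$ of a series is written $X_t^-$.

By a *loop* we mean $n\ge2$ real univariate series $X^1,\dots,X^n$ that are jointly stationary and jointly Gaussian, with the convention $X^0=X^n$. We take means to be 0 and variances to be 1. The word refers only to the order in which we compare the series; nothing is assumed about their connectivity.

Link $j$ has target $X^j_t$ and sources $X^{j,-}_t$ and $X^{j-1,-}_t$. Put

$$A_j=I(X^j_t;X^{j,-}_t),\qquad C_j=I(X^j_t;X^{j-1,-}_t),\qquad \varepsilon_j=e^{-C_j}.$$

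Thus $\varepsilon_j$ is the root-mean-square error in predicting $X^j_t$ from the past of its predecessor. The MMI redundancy of the link, and the total redundancy of the loop, are

$$R_j=\min\{A_j,C_j\},\qquad R=\sum_jR_j .$$

The unique information of the predecessor is $U_j=C_j-R_j$. The synergy $S_j$ is the information in the weaker source conditional on the stronger, and the net synergy is $S_j-R_j$.

We write $\langle\cdot\rangle$ for the average over the unit circle $|z|=1$, and $H^2$ for the closed span of $1,z,z^2,\dots$ in $L^2$. An *inner* function is a bounded analytic function on the disc with modulus 1 almost everywhere on the circle. The lag operator $L$ corresponds to multiplication by $z$, and a function with $g(\bar z)=\overline{g(z)}$ defines a real filter $g(L)$. If $\xi$ is unit white noise, the error in predicting $g(L)\xi_t$ from $\xi_t^-$ is $\operatorname{dist}(g,zH^2)$.

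The absolutely continuous part of the spectrum of a loop has a positive semidefinite density matrix. We write this as the Gram matrix of vectors $x_1(z),\dots,x_n(z)\in\mathbb C^n$, so that $\sum_jg_j(L)X^j$ has spectral density $\|\sum_jg_jx_j\|^2$. With $f_j=\|x_j\|^2$ we have $\langle f_j\rangle\le1$, and the Kolmogorov–Szegő formula [14] reads

$$A_j=-\tfrac12\langle\log f_j\rangle. \tag{1}$$

In particular, $A_j=0$ exactly when $X^j$ is white, in which case $f_j=1$.

## 3 Net synergy is unbounded at infinite lags

Let $\xi$ and $\eta$ be independent unit white noises, let $a>2$, and consider

$$X_t=aX_{t-1}+a^2Y_{t-1}+\xi_t,\qquad Y_t=-X_{t-1}-aY_{t-1}+\eta_t .$$

The connectivity matrix has square zero. The model is therefore stable, with solution

$$X_t=\xi_t+a\xi_{t-1}+a^2\eta_{t-1},\qquad Y_t=\eta_t-a\eta_{t-1}-\xi_{t-1}.$$

The covariances of $X_t$ with $X_{t-1}$ and $Y_{t-1}$ are $a$ and $a^2$, and those with earlier values vanish. The spectral densities of $X$ and $Y$ are at least $a^4$ and $(a-1)^2$. So the past of $X$ explains at most $a^{-2}$ of the variance $1+a^2+a^4$ of $X_t$, and the past of $Y$ explains at most $a^4/(a-1)^2$. Hence

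$$I(X_t;X_t^-)\le-\tfrac12\log(1-a^{-6}),\qquad I(X_t;Y_t^-)\le-\tfrac12\log\left[1-(a-1)^{-2}\right],$$

whereas

$$I(X_t;X_t^-,Y_t^-)=\tfrac12\log(1+a^2+a^4).$$

At $a=3$ the net synergy already exceeds 2 nats. As $a\to\infty$ it diverges, while the redundant and unique informations tend to zero. We therefore turn from a single link to the links of a loop taken together.

## 4 Lower bounds on redundancy in Gaussian loops

### 4.1 The key result

For $r\ge0$, define

$$K_n(r)=\sup\Big\{\min_jC_j:\ \text{loops of length } n \text{ with } R\le r\Big\},$$

and set

$$\alpha_n=\frac{\sin^2(\pi/n)}{\pi^2}\sum_{l=1}^\infty\frac1{(l-1/n)^2}.$$

Thus $\alpha_2=1/2$, $\alpha_3\approx0.233$, $\alpha_4\approx0.129$, and $\alpha_n\sim\pi^2/(6n^2)$. For loops as defined in Section 2, the following hold.

**(a)** Every loop satisfies

$$\sum_{j=1}^ne^{-C_j}\ \ge\ e^{-R}. \tag{2}$$

For all $n$ and $r$,

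$$r+\log n-\log2\ \le\ K_n(r)\ \le\ r+\log n. \tag{3}$$

The gap between $K_n(r)$ and the upper bound tends to zero as $r\to\infty$, uniformly in $n$.

**(b)** For two series,

$$K_2(r)=-\log\sin\left(\tfrac12\arcsin e^{-r}\right).$$

**(c)** Every loop of white series satisfies $\sum_j\varepsilon_j^2\ge n\alpha_n$, and

$$K_n(0)=-\tfrac12\log\alpha_n .$$

**(d)** For fixed $r\ge0$, as $n\to\infty$,

$$K_n(r)=\log n-\tfrac12\log\mathrm{Li}_2(e^{-2r})+o(1).$$

**(e)** Among loops with $R_j=S_j=0$ for all $j$, the largest value of $\min_jC_j$ is $-\log\sin(\pi/n)$.

In this section we prove the inequalities that restrict the $C_j$. The matching constructions are in Section 5.

### 4.2 Reduction to the loop gain

Inequality (2) is immediate if $R_j=C_j$ for some $j$. In (b)–(e), the claimed upper bound is at least the permitted redundancy $r$ (for large $n$ in (d)), so only loops with $\min_jC_j>r$ matter. In all cases we may therefore assume that the $A_j$ are finite and sum to $R$. In particular, $f_j>0$ almost everywhere.

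Fix numbers $d_j>\varepsilon_j$. Choose polynomials $u_j$ with $u_j(0)=0$ such that $u_j(L)X^{j-1}_t$ predicts $X^j_t$ with error at most $d_j$. Define the loop gain and the relative errors at each frequency by

$$w=u_1u_2\cdots u_n,\qquad s_j=\frac{\|x_j-u_jx_{j-1}\|}{\|x_j\|}.$$

We use three facts about these. First, $w$ is analytic and $w(0)=0$, so every subharmonic function $m$ on $\mathbb C$ satisfies

$$m(0)\le\langle m(w)\rangle. \tag{4}$$

Second, $\langle f_js_j^2\rangle\le d_j^2$. Applying Jensen's inequality to $f_j(1+\kappa s_j^2)$ and using (1) gives, for every $\kappa>0$,

$$\langle\log(1+\kappa s_j^2)\rangle\le\log(1+\kappa d_j^2)+2A_j. \tag{5}$$

Third, at almost every frequency there are complex numbers $v_1,\dots,v_n$ with

$$v_1v_2\cdots v_n=w,\qquad |1-v_j|\le s_j. \tag{6}$$

**Proof of (6):** Let $\hat x_j=x_j/\|x_j\|$, and write $u_j\|x_{j-1}\|/\|x_j\|=b_je^{i\phi_j}$ with $b_j\ge0$. These numbers have product $w$. Let $\theta_j\in[0,\pi]$ be the angle between $\hat x_j$ and $e^{i\phi_j}\hat x_{j-1}$ in $\mathbb R^{2n}$, so that $s_j=|1-b_je^{i\theta_j}|$.

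Let $\phi\in(-\pi,\pi]$ equal $\sum_j\phi_j$ modulo $2\pi$. Multiplication by a phase preserves angles, and the angle between $\hat x_n$ and $e^{i\phi}\hat x_n$ is $|\phi|$. The triangle inequality around the loop thus gives $|\phi|\le\sum_j\theta_j$. Choose $\psi_j$ with $|\psi_j|\le\theta_j$ and $\sum_j\psi_j=\phi$, and take $v_j=b_je^{i\psi_j}$. QED.

### 4.3 The general inequality

**Proof of (2):** Suppose $t_j>0$, $\sum_jt_j=1$ and $y_j\ge0$. We first show that

$$\Big(\sum_jt_jy_j\Big)^2\le\prod_j(1-t_j+t_jy_j^2). \tag{7}$$

(This is a form of the bound on the overlap between a product state and a quantum W state [15].) Put $t=t_1+t_2$ and $ty=t_1y_1+t_2y_2$. The product of the first two factors exceeds $1-t+ty^2$ by

$$t_1t_2\left[(t^{-1}-1)(y_1-y_2)^2+(y_1y_2-1)^2\right]\ge0 .$$

Merging factors repeatedly proves (7).

For complex $a_j$ and $b_j$, substitute $y_j=\sqrt{(1-t_j)/t_j}\,|b_j/a_j|$ in (7). This gives

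$$\sum_j\sqrt{t_j(1-t_j)}\,|b_j|\prod_{l\ne j}|a_l|\ \le\ \prod_j\left[(1-t_j)(|a_j|^2+|b_j|^2)\right]^{1/2}, \tag{8}$$

which extends to $a_j=0$ by continuity.

Now set $D=\sum_jd_j$, $t_j=d_j/D$, $k_j=D\sqrt{t_j(1-t_j)}$ and $\gamma_j=\arctan k_j\le k_j$. For $0\le\tau\le1$, define

$$\begin{pmatrix}a_j(\tau)\\ b_j(\tau)\end{pmatrix}=\begin{pmatrix}\cos\tau\gamma_j&\sin\tau\gamma_j\\-\sin\tau\gamma_j&\cos\tau\gamma_j\end{pmatrix}\begin{pmatrix}1\\ (v_j-1)/k_j\end{pmatrix}.$$

Then $a_j(0)=1$, $a_j(1)=v_j\cos\gamma_j$ and $a_j'=\gamma_jb_j$. Also $|a_j|^2+|b_j|^2\le1+s_j^2/k_j^2$ by (6). We bound the derivative of $\prod_ja_j(\tau)$ using (8), and integrate from 0 to 1. With $\lambda=\prod_j\cos\gamma_j$, the result is

$$|1-\lambda w|\le D\prod_j\left[(1-t_j)(1+s_j^2/k_j^2)\right]^{1/2}.$$

Take logarithms and average. The left side gives at least 0, by (4). Since $(1-t_j)(1+d_j^2/k_j^2)=1$, the right side gives at most $\log D+R$, by (5). Letting $d_j\downarrow\varepsilon_j$ proves (2), and with it the upper bound in (3). QED.

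### 4.4 Loops of two series

**Proof of the upper bound in (b):** Suppose that $\varepsilon_1,\varepsilon_2<\sin\theta$ for some $\theta\in(0,\pi/4)$. Take $d_j=\sin\theta$, and define $\gamma\in(0,\pi/2)$ by $\sin\gamma=\tan\theta$. Consider the column vectors

$$a=(1,0),\qquad b=(\cos\gamma,\sin\gamma),\qquad y_j=\big(1,(v_j-1)\cot\gamma\big).$$

We have $1-w\cos^2\gamma=y_1^{\mathrm T}(aa^{\mathrm T}-bb^{\mathrm T})y_2$. The symmetric matrix in the middle has eigenvalues $\pm\sin\gamma$, so

$$|1-w\cos^2\gamma|\le\sin\gamma\prod_{j=1}^2(1+s_j^2\cot^2\gamma)^{1/2}.$$

Applying (4) and (5) as before,

$$e^{-r}\le\sin\gamma\,(1+\sin^2\theta\cot^2\gamma)=\sin2\theta .$$

Hence $\max_j\varepsilon_j\ge\sin(\tfrac12\arcsin e^{-r})$. QED.

### 4.5 Loops with zero redundancy

For (c) we construct a continuous subharmonic function $m$ such that

$$m(0)=n\alpha_n,\qquad m(v_1\cdots v_n)\le\sum_j|1-v_j|^2\quad\text{for all }v\in\mathbb C^n. \tag{9}$$

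White series have $\langle s_j^2\rangle\le d_j^2$. So (4), (6) and (9) give $n\alpha_n\le\sum_jd_j^2$, and letting $d_j\downarrow\varepsilon_j$ gives the bound in (c).

**Proof of (9):** *A step function.* Let $\zeta=e^{2\pi i/n}$. For $|z|=1$, let $h(z)$ be the $n$th root of unity nearest to $z$. Thus $h=\zeta^l$ on an open arc $J_l$, whose endpoints satisfy $z^n=-1$.

Put $c=(n/\pi)\sin(\pi/n)$. The Fourier coefficient of $h$ at index $1+nl$ is $c(-1)^l/(1+nl)$, for $l\in\mathbb Z$, and all the others vanish. Therefore $h=p+\bar q$, where $p$ and $q$ are analytic in the disc and

$$p(0)=q(0)=0,\qquad p'=\frac c{1+z^n},\qquad q'=\frac{cz^{n-2}}{1+z^n},\qquad\langle|q|^2\rangle=\alpha_n. \tag{10}$$

Both functions continue analytically across the arcs, and diverge logarithmically at their endpoints. Inside the disc, $H=p+\bar q$ is the Poisson integral of $h$, so $\operatorname{Re}H\le1$.

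*The image of $p$.* Since $\operatorname{Re}p'>c/2$ in the disc, we have $|p(z)-p(z')|\ge\tfrac c2|z-z'|$ on the disc and the arcs. So $p$ maps the disc conformally onto a domain $\Omega$, whose boundary consists of the smooth curves $\Gamma_l=p(J_l)=\zeta^l\Gamma_0$.

We have $p(xe^{i\pi/n})=ce^{i\pi/n}\int_0^x(1-t^n)^{-1}dt$ for $0\le x<1$. By symmetry, $\Omega$ contains every ray whose argument is an odd multiple of $\pi/n$. These rays divide the plane into $n$ open sectors, the $l$th containing $\zeta^l$. The curve $\Gamma_0$ avoids the rays and contains $p(1)>0$, so it lies in sector 0.

For $|\phi|<\pi/n$,

$$\frac d{d\phi}\operatorname{Im}p(e^{i\phi})=\frac{c\cos[(n/2-1)\phi]}{2\cos(n\phi/2)}>0,$$

and the integral of this expression diverges at both ends. Hence $\Gamma_0$ meets each horizontal line exactly once. The connected set $\Omega$ contains 0, and so lies to the left of $\Gamma_0$. Points to the right of $\Gamma_0$ lie in sector 0 and outside $\Omega$.

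*A function of one variable.* Let $B(z)=\int_0^zq\,dp$, and note that $B(\zeta z)=B(z)$. On each arc $d\bar q=-dp$, so $|q|^2+2\operatorname{Re}B$ is constant there. By symmetry the constant is the same on all arcs. The singularities of $B$ are no worse than a squared logarithm, so $\langle B\rangle=B(0)=0$. The constant is therefore $\alpha_n$, by (10). Define

$$M(v)=\begin{cases}\alpha_n-2\operatorname{Re}B(z),&v=p(z)\in\Omega,\\ |v-\zeta^l|^2,&v\notin\Omega,\ v\text{ in sector }l.\end{cases}$$

Then $M(\zeta v)=M(v)$. On $\Gamma_l$ the two expressions agree, both being $|q|^2$.

Written as complex numbers, the gradients of the two expressions are $-2\bar q=2(v-H)$ and $2(v-\zeta^l)$. These also agree on $\Gamma_l$. Thus $M$ is continuously differentiable, and its Laplacian is 0 in $\Omega$ and 4 outside, with no contribution from the boundary. So $M$ is subharmonic.

The horizontal derivative of $|1-v|^2-M(v)$ is either $2\operatorname{Re}(H-1)$ or $2\operatorname{Re}(\zeta^l-1)$, and so is never positive. This difference vanishes to the right of $\Gamma_0$, and hence is non-negative everywhere.

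Now define $m$ by $m(v^n)=nM(v)$. It is subharmonic away from 0, and harmonic near 0. It satisfies $m(0)=n\alpha_n$ and

$$m(v^n)\le n|1-v|^2. \tag{11}$$

*Unequal arguments.* It remains to pass from (11) to (9). For $\delta>0$, let

$$m_\delta(w)=m(w)+\delta|w|^{2/n},\qquad G(v)=(1+\delta)\sum_j|1-v_j|^2-m_\delta(v_1\cdots v_n).$$

The function $m_\delta$ is subharmonic, and is not harmonic on any open set. For $w=v_1\cdots v_n$ we have $|w|^{2/n}\le\|v\|^2/n$, and (11) then gives $m(w)\le(\sqrt n+\|v\|)^2$. So $G\to\infty$ as $\|v\|\to\infty$, and $G$ attains its minimum.

Suppose a minimiser has $v_1\ne v_2$. Stationarity under $(v_1,v_2)\mapsto(e^\tau v_1,e^{-\tau}v_2)$, for complex $\tau$, gives

$$v_1-|v_1|^2=v_2-|v_2|^2 .$$

This forces $v_2=1-\bar v_1$ and $\operatorname{Re}v_1\ne\frac12$.

Now replace $(v_1,v_2)$ by $(a,1-\bar a)$, with $a$ near $v_1$. The map $a\mapsto y=a(1-\bar a)$ has Jacobian $1-2\operatorname{Re}a\ne0$, so $y$ ranges over a neighbourhood of $v_1v_2$. Since $|1-a|^2+|a|^2=1-2\operatorname{Re}y$, on this family

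$$G=\text{const}-2(1+\delta)\operatorname{Re}y-m_\delta(Py),\qquad P=v_3\cdots v_n .$$

This is a superharmonic function of $y$ with a local minimum, so it is locally constant. That is impossible if $P=0$. It is also impossible if $P\ne0$, because $m_\delta$ is nowhere harmonic.

All coordinates of a minimiser therefore equal some number $a$. By (11),

$$\min G\ge\delta\,(n|1-a|^2-|a|^2)\ge-2\delta .$$

Letting $\delta\to0$ proves (9). QED.

### 4.6 Long loops

For $r=0$, part (d) follows from (c). For $r>0$ we need the inequality

$$\Psi(w):=\int_0^1\log^+\!\left(\frac{|1-tw|^2}{1-t}\right)\frac{dt}t\ \le\ |\operatorname{Log}w|^2\qquad(w\ne0). \tag{12}$$

**Proof of (12):** The function $\Psi$ is continuous, is symmetric under conjugation, and vanishes at 1. It suffices to take $w=e^{x+iy}$ with $0<y<\pi$.

The integrand is positive exactly when $t>t_0$, where $t_0=\max\{0,(2\operatorname{Re}w-1)/|w|^2\}$. Differentiating under the integral,

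$$\Psi_x-i\Psi_y=2\operatorname{Log}\frac{1-w}{1-t_0w}=\begin{cases}2(x-iy),&\operatorname{Re}w\ge\frac12,\\ 2\operatorname{Log}(1-w),&\operatorname{Re}w\le\frac12.\end{cases}$$

So $F=x^2+y^2-\Psi$ vanishes when $\operatorname{Re}w\ge\frac12$.

When $\operatorname{Re}w\le\frac12$ we have $|1-w|\ge|w|$. The triangle with vertices $0,1,w$ then has an angle at 1 no larger than its angle at 0. These two facts give $F_x\le0$ and $F_y\ge0$. If $y<\pi/2$, increasing $x$ eventually reaches the region where $F=0$, so $F\ge0$. The remaining values of $y$ follow from $F_y\ge0$. QED.

**Proof of the upper bound in (d):** Let $\rho=e^{-r}<1$ and $\ell=-\log(1-\rho^2)$. Consider the subharmonic function

$$m(w)=\int_{1-\rho^2}^1\log\!\left(\frac{|1-tw|^2}{1-t}\right)\frac{dt}t\ \le\ \Psi(w).$$

Integration by parts gives $m(0)=2r\ell+\mathrm{Li}_2(\rho^2)$.

Put $\kappa=n/\ell$ and $Q=\sum_j\log(1+\kappa s_j^2)$, and fix $\delta>0$. We claim that, once $n$ exceeds a threshold depending only on $r$ and $\delta$,

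$$m(w)\le(1+\delta)\ell Q. \tag{13}$$

Since $(1+s)^2\le(1+\kappa^{-1})(1+\kappa s^2)$, (6) gives $|w|^2\le e^{\ell+Q}$. Hence

$$m(w)\le m(0)+\ell(\log4+\ell+Q).$$

This proves (13) whenever $Q\ge Q_0$, for a constant $Q_0$ depending only on $r$ and $\delta$.

If instead $Q<Q_0$, then $\kappa\sum_js_j^2\le e^{Q_0}$. So every $s_j$ is $O(n^{-1/2})$, and (6) gives $|\operatorname{Log}w|\le(1+o(1))\sum_js_j$, uniformly. By Cauchy–Schwarz,

$$\Big(\sum_js_j\Big)^2\le\sum_j\frac{s_j^2}{1+\kappa s_j^2}\ \sum_j(1+\kappa s_j^2)\le\frac Q\kappa\,(n+e^{Q_0})=(1+o(1))\,\ell Q .$$

Together with (12), this proves (13).

Averaging (13), using (4) and (5), and letting $d_j\downarrow\varepsilon_j$, we obtain

$$2r\ell+\mathrm{Li}_2(\rho^2)\le(1+\delta)\Big(n\sum_j\varepsilon_j^2+2r\ell\Big).$$

Since $\delta$ was arbitrary, $n^2\max_j\varepsilon_j^2\ge\mathrm{Li}_2(\rho^2)-o(1)$, uniformly over loops with $R\le r$. QED.

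### 4.7 Loops with neither redundancy nor synergy

**Proof of the upper bound in (e):** We may assume that every $C_j>0$. Then every series is white and every $\varepsilon_j<1$. This time take $u_j\in zH^2$ to be the optimal predictor. The proof of (6) still applies.

Zero synergy means that the residual $X^j_t-u_j(L)X^{j-1}_t$ is orthogonal to the pasts of both $X^j$ and $X^{j-1}$. It is then orthogonal to its own past, and so is white. Hence $s_j=\varepsilon_j$ almost everywhere. In particular $|u_j|\le2$, so $w$ is bounded and analytic.

Suppose that $\Theta=\sum_j\arcsin\varepsilon_j<\pi$. By (6), the boundary values of $w$ lie almost everywhere in the set

$$\Big\{be^{i\phi}:\ \prod_j(1-\varepsilon_j)\le b\le2^n,\ |\phi|\le\Theta\Big\}.$$

This compact set omits 0 and has connected complement. By Runge's theorem, $1/w$ can be approximated uniformly on it by polynomials. So some polynomial $P$ has $|1-wP(w)|\le\frac12$ there. But $\langle1-wP(w)\rangle=1$, since $w(0)=0$. This contradiction shows that $\Theta\ge\pi$, and hence $\max_j\varepsilon_j\ge\sin(\pi/n)$. QED.

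## 5 Extremal dynamical systems

The four examples in this section complete the proof of the key result. Throughout, $\xi$ is unit white noise.

### 5.1 Example 1: The best loop with zero redundancy

Let $h$ be the step function of Section 4.5, and put $X^j=h(L)^j\xi$. Each series is white because $|h|=1$, and the loop closes because $h^n=1$. Every link has $X^j=h(L)X^{j-1}$, so by (10),

$$\varepsilon_j^2=\operatorname{dist}(h,zH^2)^2=\langle|q|^2\rangle=\alpha_n .$$

This completes (c). The optimal filter is thus a unit delay whose phase has been rounded to a multiple of $2\pi/n$, so that $n$ applications of it produce no delay at all.

### 5.2 Example 2: Two series that lead in different bands

Let $V$ and $W$ be independent unit-variance Gaussian series, with flat spectra on the frequency bands $|\omega|<\pi/2$ and $\pi/2<|\omega|\le\pi$ respectively. With $\theta=\frac12\arcsin e^{-r}$, put

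$$X^1_t=V_{t-N}\cos\theta+W_t\sin\theta,\qquad X^2_t=V_t\sin\theta+W_{t-N}\cos\theta .$$

Each spectral density equals $2\cos^2\theta$ on half of the circle and $2\sin^2\theta$ on the other half. By (1), $R\le A_1+A_2=-\log\sin2\theta=r$.

The series $V$ is obtained from $X^2$ by a two-sided filter that does not depend on $N$. Truncate this filter to lags $|l|<N$ and delay it by $N$. The resulting estimate of $V_{t-N}$ uses only the past of $X^2$, and its error tends to zero as $N\to\infty$. Hence $\limsup\varepsilon_1\le\sin\theta$, and likewise for $\varepsilon_2$. This completes (b).

### 5.3 Example 3: A loop with all its redundancy on one link

Let $\rho=e^{-r}<1$, and define

$$\varphi(z)=\exp\left(-r\,\frac{1+z^n}{1-z^n}\right),\qquad b=\frac{\varphi-\rho}{1-\rho\varphi},\qquad k=\frac{(1+\rho\bar b)^{1/n}}{(1+\rho b)^{1/n}},$$

using principal powers. The functions $\varphi$, $b$ and $b/z^n$ are inner, and $\varphi(0)=\rho$. On the circle, $|k|=1$ and $\varphi=bk^n$. For $0<\tau<1$ let $g(z)=\varphi(\tau z)$, and put

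$$X^j=(zk)^j(L)\,\xi\quad(1\le j<n),\qquad X^n=g(L)\xi/\|g\|_2 .$$

The first $n-1$ series are white. Both $g$ and $1/g$ are analytic on the closed disc, so $X^n$ has the same past as $\xi$. Thus $R\le A_n=\log(\|g\|_2/\rho)\le r$.

Each of the first $n-1$ links has error $\Delta=\operatorname{dist}(k,H^2)$. For the last link, the past of $X^{n-1}$ corresponds to the space $z^nk^{n-1}H^2$. The function $\varphi=z^nk^{n-1}(b/z^n)k$ lies within $\Delta$ of this space, and $g/\|g\|_2\to\varphi$ in $L^2$ as $\tau\to1$. Hence $K_n(r)\ge-\log\Delta$.

To estimate $\Delta$, approximate $k$ by $(1+\rho b)^{-1/n}\in H^2$. The powers of $b$ are orthonormal, so the binomial series gives

$$n^2\Delta^2\le n^2\big\|1-(1+\rho\bar b)^{-1/n}\big\|_2^2=\sum_{l\ge1}\frac{\rho^{2l}}{l^2}\prod_{s=1}^{l-1}\Big(1+\frac1{ns}\Big)^2. \tag{14}$$

The product is at most $l^2$, and tends to 1 as $n\to\infty$. By dominated convergence the sum tends to $\mathrm{Li}_2(\rho^2)$, which completes (d).

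For every $n$, the sum in (14) is at most $\rho^2/(1-\rho^2)$. Therefore

$$K_n(r)\ge r+\log n+\tfrac12\log(1-e^{-2r}).$$

This proves the last assertion of (a), and the lower bound in (3) when $e^{-2r}\le3/4$.

For smaller $r$ we use $n^2\alpha_n<3$. Indeed, this quantity is 2 for $n=2$, is below 2.1 for $n=3$, and is at most $\sum_l(l-\frac14)^{-2}<2.6$ for $n\ge4$. So

$$K_n(r)\ge K_n(0)>\log n-\tfrac12\log3>r+\log n-\log2 ,$$

which completes (a).

### 5.4 Example 4: A loop that carries only unique information

For $n=2$, independent white noises attain the value in (e). For $n\ge3$ we use circulant Gram matrices, which also appear in the study of cyclic products of inner products [16].

When $|z|=1$, the point $z\cos(\pi/n)$ lies in the polygon with vertices $\zeta^l$. So it equals $\sum_l\mu_l(z)\zeta^l$ for some probability weights $\mu_l(z)$. Choose these measurably, with $\mu_l(\bar z)=\mu_{-l}(z)$. The unit vectors

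$$x_j=\big(\sqrt{\mu_l}\,\zeta^{jl}\big)_{l=0}^{n-1}$$

then define a real loop of white series.

The vector $x_j-z\cos(\pi/n)\,x_{j-1}$ is orthogonal to $x_{j-1}$ and has constant length $\sin(\pi/n)$. Thus

$$X^j_t=\cos(\pi/n)\,X^{j-1}_{t-1}+\sin(\pi/n)\,\eta^j_t,$$

where $\eta^j$ is unit white noise independent of the whole series $X^{j-1}$. It follows that $\eta^j_t$ is independent of both sources. Hence $R_j=S_j=0$ and $\varepsilon_j=\sin(\pi/n)$, which completes (e).

### 5.5 Approximation by MVAR models

Each example has a bounded spectral density matrix $f$. For $\delta>0$, take the $N$th Fejér mean of $(f+\delta I)^{-1}$. This is a positive definite trigonometric polynomial. By the matrix Fejér–Riesz factorisation [14], its inverse is the spectral density of a stable MVAR model of order at most $N$, possibly with correlated noises.

As $N\to\infty$, these densities converge almost everywhere to $f+\delta I$, and they stay between fixed positive bounds. Now let $\delta\to0$. All covariances converge to those of the example, and so do the $A_j$, by (1). The error of each fixed finite predictor converges too, so the lower limit of each $C_j$ is at least its value in the example. Finite-order MVAR models therefore achieve the trade-offs (a)–(d), to any positive tolerance in $R$ and $\min_jC_j$.

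## 6 Transfer entropy

The transfer entropy along link $j$ is $\mathcal T_j=U_j+S_j$ [3, Section 6]. The key result limits the first term. For any loop of two series with finite redundancy, (3) gives

$$U_1\le R_2+\log2\qquad\text{or}\qquad U_2\le R_1+\log2 .$$

So in at least one direction, unique transfer exceeds the redundancy in the opposite direction by no more than one bit.

There is no corresponding limit on the second term. In Example 1, regard $X^{j-1}$ as the reference white noise. The span of the two sources contains $(h-\zeta^l)zH^2$ for each $l$. By Szegő's theorem, this space is dense among the $L^2$ functions that vanish on the arc $J_l$. Two different values of $l$ together give all of $L^2$. Thus the two pasts determine $X^j_t$ exactly. Every link has zero redundancy, finite unique information and infinite synergy.

Some synergy is in fact necessary. By (c) and (e), a loop with zero redundancy can have

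$$-\log\sin(\pi/n)<\min_jC_j\le-\tfrac12\log\alpha_n ,$$

but only if some link has positive net synergy. The width of this interval increases from $\frac12\log2$ at $n=2$ to $\frac12\log6$ as $n\to\infty$. For $n=2$ its lower end is zero. So whenever two jointly Gaussian white noises each help to predict the other, transfer entropy exceeds lagged mutual information in at least one direction.

## 7 Discussion

### 7.1 Summary

We have shown that strong prediction around a loop of univariate jointly Gaussian series requires redundancy. For comparison, consider the ring $X^j_t=aX^{j-1}_{t-1}+\xi^j_t$ with $|a|<1$ and independent unit noises. For $n=2$ this is the symmetric case of Barrett's feedback example. Each link has

$$C=-\tfrac12\log(1-a^2),\qquad R_j=-\tfrac12\log(1-a^{2n}).$$

The total redundancy of this ring is positive for every $C>0$, and grows like $nC$. The least possible total is zero up to $C=-\frac12\log\alpha_n$, and is $C-\log n+o(1)$ for large $C$. In the limit of strong coupling, the redundancy of the simple ring can therefore be reduced by a factor of $n$, and by no more.

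### 7.2 Application to recorded time-series

The proofs use only second moments. The bounds therefore apply to any stationary univariate series of finite variance, provided that the informations are computed from linear prediction errors, as in Granger causality analysis.

For example, suppose each channel has been whitened. Then $1-\varepsilon_j^2$ is the sum of the squared correlations between $X^j_t$ and the earlier values of $X^{j-1}$. By (c), the average of these sums around any cycle of $n$ channels is at most $1-\alpha_n$. For three channels the limit is about 77%, and Example 1 attains it. Strong pairwise lead–lag relations between white signals thus need not be consistent with any ordering of the channels.

### 7.3 Final remarks

Both of the hypotheses of Barrett's theorem, a univariate target and joint Gaussianity, are needed here. For independent white noises $\xi$ and $\eta$, the bivariate series $(\xi_t,\eta_{t-1})$ and $(\eta_t,\xi_{t-1})$ are each white, yet the past of each holds infinite information about the present of the other.

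For a univariate counterexample, take $\xi_t$ and $\eta_t$ independent and uniform on $N$ symbols. Let each of the two pairs select one of $N^2$ equiprobable intervals of the standard normal distribution, and sample independently within that interval. Each resulting series is Gaussian white noise, but the two are not jointly Gaussian. They have $A_1=A_2=0$ and $C_1=C_2=\log N$.

We have not found $K_n(r)$ exactly when $n\ge3$ and $r>0$. Nor have we determined the least synergy needed at each point of the interval in Section 6.
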